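# Infinite-Dimensional Indeterminacy of Smooth Closed-Loop Equilibria Beyond Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop Nash equilibria of games with continuous states are usually computed inside a parametric family of smooth policies, in the expectation that richer families will locate the equilibrium more accurately. This presumes that smooth equilibria are isolated. We show that they are isolated in Markov potential games with a concave potential, and that they generically are not. For deterministic games with any number of agents and states of any dimension, we prove that a regular equilibrium whose matrix of marginal externalities is invertible belongs to an infinite-dimensional family of exact $C^\infty$ equilibria. Their payoffs fill an open set at the given discount factor, and the family persists under perturbations of the rewards. We then determine when noise restores determinacy in the great fish war. The linear equilibrium lies in an infinite-dimensional family if the shocks smooth by less than one derivative. It is locally unique if the shocks have a density of bounded variation, however small they are. For Gamma-distributed shocks, the threshold is exactly shape one. The same results hold for the benchmark growth model with quasi-geometric discounting.

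## 1 Introduction

In a dynamic game, several agents steer a common state and each collects its own stream of rewards. Under *closed-loop* (CL) information, an agent's action is a function of the current state. An agent who moves the state therefore changes what its opponents will do next, and the derivatives of their policies enter its optimality conditions. This effect is absent from open-loop (OL) games and from single-agent optimal control problems (OCPs).

Valcarcel Macua, Zazo and Zazo (2018) proposed to restrict the policies to a parametric family and, when the restricted game is a *Markov potential game* (MPG), to obtain a Nash equilibrium (NE) from one OCP. With linear policies, they recovered the classical solution of the "great fish war" of Levhari and Mirman (1980). They also argued informally that more expressive families should approximate an exact CL-NE more closely. Under full state feedback, however, potential games can be very scarce (Hosseinirad et al., 2023; Guo and Zhang, 2023). This leaves a basic question: *outside the potential class, is there an isolated smooth equilibrium for expressive policies to approximate?*

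With finitely many states and actions, generic games have finitely many stationary equilibria (Haller and Lagunoff, 2000; Doraszelski and Escobar, 2010). In continuous time with a scalar state, equilibria solve ordinary differential equations and can form finite-dimensional families (Tsutsui and Mino, 1990; Bressan and Priuli, 2006). In discrete time with a continuous state, discontinuous policies can sustain additional equilibria (Dutta and Sundaram, 1993; Krusell and Smith, 2003). Smoothness has consequently become a standard selection criterion (Krusell, Kuruşçu and Smith, 2002; Klein, Krusell and Ríos-Rull, 2008).

Whether this criterion works has been disputed, mostly in the growth model with quasi-geometric discounting. Judd (2004) identified its Euler equation as a singular perturbation and gave a local existence and uniqueness theorem for weak present bias. Maliar and Maliar (2016) argued that there is a continuum of smooth solutions indexed by an integration constant, and proposed boundary and shape restrictions to remove it. Ebrahimi Kahou and Maliar (2026) report that minimizing Euler residuals over neural networks can miss the closed-form solution, both in that model and in the fish war. To our knowledge, no previous work constructs infinite-dimensional families of smooth equilibria for a generic class of games, or identifies which noise removes them.

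**Summary of contributions.** We prove that a regular smooth CL-NE with an invertible externality matrix belongs to a family of smooth CL-NE indexed by $N$ arbitrary small functions on a region of the state space, where $N$ is the number of agents (Theorem 1). No finite-dimensional parametric family contains them, and their payoffs fill an open set. Concave MPGs have isolated equilibria, but arbitrarily small perturbations destroy this property. For the stochastic fish war on its whole state space, we prove indeterminacy under rough noise (Theorem 2). Under regular noise we prove local uniqueness, in a neighborhood that does not depend on the noise (Theorem 3).

## 2 Problem Setting for Smooth Closed-Loop Games

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of agents, and let $\gamma\in(0,1)$ be the discount factor. The state set $\mathbb X\subset\mathbb R^d$ is compact and convex with nonempty interior. At time $i$, agent $k$ chooses $a_{k,i}\in\mathbb R$ and receives $r_k(x_i,a_i)$. The state evolves as
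$$x_{i+1}=f(x_i,a_i)=F(x_i)+\sum_{k\in\mathcal N}b_k\,a_{k,i},\qquad b_k\in\mathbb R^d. \tag{1}$$
Coupled constraints define the feasible set $\mathcal C=\{(x,a)\in\mathbb X\times\mathbb R^N:g(x,a)\le0\}$. We assume that $\mathcal C$ is compact and $f(\mathcal C)\subset\mathbb X$. The functions $F$, $g$ and $r=(r_k)_k$ are smooth, meaning $C^\infty$. Convergence in $C^\infty$ means uniform convergence of every derivative on compact sets.

A policy is a map $\pi:\mathbb X\to\mathbb R^N$ whose graph lies in $\mathcal C$. It induces the dynamics $h^\pi(x)=f(x,\pi(x))$ and the values $V^\pi_k(x_0)=\sum_i\gamma^ir_k(x_i,\pi(x_i))$.

**Definition 1.** A policy $\pi$ is an *$\varepsilon$-CL-NE* if no agent $k$, from any initial state, gains more than $\varepsilon$ by using another feasible action sequence while the others follow $\pi_{-k}$. For $\varepsilon=0$ it is a *CL-NE*, or Markov perfect equilibrium. It is *smooth* if $\pi$ and $V^\pi$ are smooth.

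A CL-NE that belongs to a parametric family is also a parametric equilibrium of that family, in the sense of Valcarcel Macua et al. (2018).

For $V:\mathbb X\to\mathbb R^N$, put $Q^V(x,a)=r(x,a)+\gamma V(f(x,a))$. Fix a smooth CL-NE $\pi^\star$ with value $V^\star$ and dynamics $h^\star$, and write $Q^\star=Q^{V^\star}$. We consider the following assumptions.

**Assumption 1.** For every $x\in\mathbb X$ we have $g(x,\pi^\star(x))<0$ and $h^\star(x)\in\operatorname{int}\mathbb X$. Each $\pi_k^\star(x)$ is the only feasible maximizer of $Q_k^\star(x,\cdot,\pi^\star_{-k}(x))$. At $(x,\pi^\star(x))$, the matrix $(\partial_{a_j}\partial_{a_k}Q_k^\star)_{k,j}$ is invertible and has negative diagonal.

**Assumption 2.** All trajectories of $h^\star$ converge to one steady state $x^\star$, and $A=Dh^\star(x^\star)$ has spectral radius less than one.

**Assumption 3.** The matrix $A$ is invertible. There is an $L\ge1$ such that $b_{k_0},Ab_{k_1},\dots,A^{L-1}b_{k_{L-1}}$ span $\mathbb R^d$ for every choice of $k_0,\dots,k_{L-1}\in\mathcal N$.

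Assumptions 1 and 2 describe an interior, nondegenerate and stable equilibrium. Assumption 3 is a controllability condition. For $d=1$ it says that $A$ and the $b_k$ are nonzero. When the $b_k$ coincide, the spanning requirement is Kalman's rank condition. It holds with $L=d$ for almost every $(A,b_1,\dots,b_N)$.

## 3 Standard Approach to Smooth Equilibria

The standard approach seeks a solution of the Bellman and first-order conditions
$$V(x)=Q^V(x,\pi(x)),\qquad \partial_{a_k}Q^V_k(x,\pi(x))=0\quad\forall k\in\mathcal N, \tag{2}$$
or of the Euler equations obtained by eliminating $V$. In an OCP, the envelope theorem makes today's value insensitive, to first order, to the slope of tomorrow's value. In a game, that slope changes the opponents' actions, which affect one's own payoff to first order.

The following scalar caricature of the linearization of (2) motivates our analysis:
$$u(z)=\gamma u(\alpha z)+b\,u'(\alpha z),\qquad 0<\alpha<1.$$
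For $b=0$, its only bounded solution is zero. For real $b\neq0$ and any $\omega\neq0$, it is solved by
$$u(z)=\sum_{n\in\mathbb Z}c_ne^{\mathrm i\omega\alpha^{-n}z},\qquad c_{n-1}=(\gamma+\mathrm ib\omega\alpha^{-n})\,c_n .$$
The coefficients decay geometrically as $n\to-\infty$ and faster than geometrically as $n\to+\infty$. Every derivative of $u$ is therefore bounded. This abundance of solutions is classical for linear equations with a rescaled argument (see Kato and McLeod, 1971).

To obtain equilibria of a nonlinear game, we must overcome the loss of one derivative at each step of backward induction. We do so by solving part of the problem *forward* in time, which gains regularity. The division into forward and backward parts follows the Lyapunov–Perron method.

## 4 Indeterminacy of Closed-Loop Equilibria

**Definition 2.** The *externality matrix* of $\pi^\star$ has entries $E_{kj}=\partial_{a_j}Q_k^\star(x^\star,\pi^\star(x^\star))$.

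Thus $E_{kj}$ is the marginal effect of agent $j$'s action on agent $k$'s return at the steady state. The diagonal vanishes by (2). The following theorem is our main result (proof in Appendix A).

**Theorem 1.** *Let Assumptions 1–3 hold and let $\det E\ne0$. There are an open set $\mathbb D\subset\mathbb X$ containing $x^\star$ and a compact set $\mathbb K\subset\mathbb D\setminus\{x^\star\}$ with nonempty interior for which the following holds. Let*
$$\Psi=\{\psi\in C^\infty(\mathbb R^d;\mathbb R^N):\psi\text{ is constant outside }\mathbb K\}.$$
*For all $\psi\in\Psi$ and rewards $\tilde r$ such that $(\psi,\tilde r)$ lies in some $C^\infty$ neighborhood of $(0,r)$, the game with rewards $\tilde r$ has a smooth CL-NE $\pi^\psi$, with value $V^\psi$, such that:*

*i) $(\pi^\psi,V^\psi)$ depends continuously on $(\psi,\tilde r)$ in $C^\infty$, and equals $(\pi^\star,V^\star)$ at $(0,r)$;*

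*ii) for fixed $\tilde r$,*
$$\sup_{\mathbb D}\big|(V^\psi-V^{\psi'})-(\psi-\psi')\big|\le\tfrac12\sup_{\mathbb D}|\psi-\psi'|. \tag{3}$$

*In particular, distinct $\psi$ give distinct equilibria.*

These equilibria are defined on all of $\mathbb X$ and resist all feasible deviations. The statement about $\tilde r$ also gives existence of pure smooth CL-NE on an open set of deterministic games.

The condition on $E$ can often be checked without knowing $V^\star$. Consider a common-resource game, in which $b_k=b$ for all $k$ and $r_k$ depends only on $a_k$. Such a game is potential in the OL sense. By (2), $E_{kj}=-r_k'(\pi_k^\star(x^\star))$ for $j\ne k$. Hence $\det E\neq0$ whenever marginal utilities are positive.

The consequences for parametric policies are as follows (proof in Appendix B).

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*i) Every vector $v$ in some neighborhood of $V^\star(x^\star)$ in $\mathbb R^N$ is the value at $x^\star$ of a smooth CL-NE. In particular, another smooth CL-NE gives every agent strictly more at $x^\star$.*

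*ii) No family $\{\pi(\cdot,w):w\in\mathbb R^W\}$ that is locally Lipschitz in $w$ for the uniform norm contains all the smooth CL-NE near $\pi^\star$.*

*iii) Every uniformly dense family of continuous maps $\mathbb X\to\mathbb R^N$ contains, for each such $v$ and each $\varepsilon>0$, an $\varepsilon$-CL-NE whose value at $x^\star$ is within $\varepsilon$ of $v$.*

So driving the exploitability of a universal approximator to zero does not determine the payoffs, even locally.

Potential games behave differently. Following Valcarcel Macua et al. (2018), call the game an MPG over smooth policies if there is a smooth $J$ with this property: any unilateral change of smooth policy by an agent $k$ changes $V_k^\pi(x_0)$ and $\Phi^\pi(x_0)=\sum_i\gamma^iJ(x_i,\pi(x_i))$ by the same amount, for every $x_0$. The next statement is also proved in Appendix B.

**Proposition 1.** *Let Assumptions 1 and 2 hold in such an MPG. Suppose that the Hessian in $a$ of $J+\gamma\Phi^{\pi^\star}\!\circ f$ is negative definite on the graph of $\pi^\star$. Then $\pi^\star$ is the only smooth CL-NE in some $C^2$ neighborhood of itself.*

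This determinacy is exceptional. Add the term $\varepsilon\sum_{j\ne k}(a_j-\pi_j^\star(x))$ to each $r_k$. This leaves $\pi^\star$, $V^\star$ and Assumptions 1–3 intact. It replaces $E$ by $E+\varepsilon(\mathbf 1\mathbf 1^\top-I)$, whose determinant is a nonzero polynomial in $\varepsilon$. Since $\det E\neq0$ is an open condition, we obtain the following.

**Corollary 2.** *Among the pairs $(r,\pi^\star)$ satisfying Assumptions 1–3, the conclusion of Theorem 1 holds on an open and dense set. In particular, every MPG satisfying these assumptions is a limit of games with infinite-dimensional sets of smooth CL-NE.*

For example, Proposition 1 and Corollary 2 both apply to the cooperative game with $\mathbb X=[-1,1]$, $f=x+\sum_ka_k$, $r_k=-x^2-\sum_ja_j^2$ and constraints $|a_k|\le1$, $|f|\le1$.

## 5 Application: The "Great Fish War" Game

We now allow random transitions and an unbounded state set. There are $N\geq2$ countries and a fish stock $x_i>0$. Country $k$ catches $a_{k,i}>0$, with $\sum_ka_{k,i}<x_i$, and maximizes $\mathbb E\sum_i\gamma^i\log a_{k,i}$. The stock evolves as
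$$x_{i+1}=e^{\zeta_i}\Big(x_i-\sum_ka_{k,i}\Big)^\alpha,\qquad0<\alpha<1. \tag{4}$$
The shocks $\zeta_i$ are i.i.d., with $\mathbb E|\zeta|<\infty$ and characteristic function $\varphi(\omega)=\mathbb Ee^{\mathrm i\omega\zeta}$. Deviations may be arbitrary feasible adapted processes. The original game is the case $\zeta=0$.

Write policies as catch shares, $\pi_k(x)=x\,w_k(\log x)$. Let $C_b^\infty$ be the space of functions on $\mathbb R$ with all derivatives of order $\ge0$ bounded, under uniform convergence of each derivative. The Levhari–Mirman equilibrium, which the potential method of Valcarcel Macua et al. (2018) recovers, is the constant share
$$w_k^\star=\frac1{\kappa+N},\qquad\kappa=\frac{\alpha\gamma}{1-\alpha\gamma}.$$

The next two theorems are proved in Appendices C–E.

**Theorem 2.** *Suppose that $|\varphi(\omega)|\ge c(1+|\omega|)^{-s}$ for some $c>0$ and $0\le s<1$. Then there is a continuous injection of a ball of an infinite-dimensional Hilbert space into $C_b^\infty$ that maps the center to $w^\star$ and whose values are all CL-NE.*

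**Theorem 3.** *There are $M\in\mathbb N$ and $\varepsilon>0$, depending only on $(\alpha,\gamma,N)$, with the following property. Let $w\in C_b^\infty$ be a CL-NE with $\|w-w^\star\|_{C^M}\le\varepsilon$. Then $w=w^\star$ in each of these cases:*

*i) $\zeta$ has a density of bounded variation;*

*ii) $\zeta=0$ and $w$ is real-analytic near the steady state of the log-stock.*

Theorem 2 covers the deterministic game and all integrable compound Poisson shocks. Theorem 3 covers Gaussian and uniform shocks of any positive variance. Since its neighborhood does not depend on the noise, the other nearby deterministic equilibria are not $C^M$ limits of $C_b^\infty$ equilibria as such noise vanishes. Thus both analyticity and regular noise locally select the equilibrium that the potential method finds.

The exponent in Theorem 2 is sharp. A Gamma law with shape $s$ and scale $\sigma$ has $|\varphi(\omega)|=(1+\sigma^2\omega^2)^{-s/2}$, and its density has bounded variation exactly when $s\ge1$.

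**Corollary 3.** *If $\zeta$ has a Gamma law of any scale, then $w^\star$ is an isolated CL-NE in $C_b^\infty$ if and only if the shape is at least one.*

Finally, consider (4) with one consumer who, at each date, multiplies all future utilities by an extra factor $\beta\in(0,1)$. An equilibrium is a policy that is optimal for each date's self when later selves follow it. This is the benchmark model of quasi-geometric discounting, with closed-form solution $w^\star=1/(1+\beta\kappa)$.

**Corollary 4.** *Theorems 2 and 3 hold in this model for every $\beta\in(0,1)$, with $M$ and $\varepsilon$ depending on $(\alpha,\beta,\gamma)$.*

The proof is in Appendix C. The resulting savings policies are increasing and vanish at zero wealth, so the boundary condition of Maliar and Maliar (2016) does not exclude them. Any local uniqueness statement for the deterministic model, such as that of Judd (2004), must therefore use a smaller function class or a finer topology than $C^\infty$.

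## 6 Conclusions

Smoothness does not select a closed-loop equilibrium. Regular equilibria of the deterministic games considered here generically lie in infinite-dimensional smooth families, so the choice of parametric policies also acts as a selection rule. In the fish war, one derivative of smoothing by the noise marks the boundary between indeterminacy and local uniqueness.

Our results describe a neighborhood of a given equilibrium. Theorem 1 assumes scalar actions and dynamics (1). It does not treat singular $E$, which occurs for instance at linear equilibria of linear-quadratic games without affine terms. The noise threshold is proved only for the two models of Section 5.

## Appendix A. Proof of Theorem 1

We take $\tilde r=r$ until Step 6. Place $x^\star$ at the origin and choose an inner product for which $|A|<1$. Fix $|A|<\lambda'<\lambda<1$. Let $B_\rho$ be the closed ball of radius $\rho$ and $\|\cdot\|$ the supremum norm. The radius $\rho$ will be small, and constants $C$ do not depend on it.

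Put $\mathbb D=\operatorname{int}B_{\rho/\lambda}$, and let $\mathbb K$ be a closed ball in $\mathbb D\setminus B_\rho$. For small $\rho$ we have $|h^\star(x)|\le\lambda'|x|$ on $\mathbb D$.

**Step 1: the forward equations.** Define
$$\Gamma(x,a)=\big(f(x,a),\,Q^\star(x,a)-V^\star(x)\big).$$
Then $\Gamma(x,\pi^\star(x))=(h^\star(x),0)$. In the coordinates $(x,a-\pi^\star(x))$, the Jacobian of $\Gamma$ at the origin is block triangular with diagonal blocks $A$ and $E$. Hence $\Gamma$ has a smooth local inverse $(y,e)\mapsto(\mathcal X(y,e),\mathcal A(y,e))$. Put $G_k=-\gamma^{-1}\partial_{a_k}Q_k^\star(\mathcal X,\mathcal A)$. We have
$$h^\star(\mathcal X(y,0))=y,\qquad\mathcal A(y,0)=\pi^\star(\mathcal X(y,0)),\qquad G(y,0)=0. \tag{5}$$

Suppose that a function $u:\mathbb R^d\to\mathbb R^N$ and a point $(y,e)$ satisfy
$$e=u(\mathcal X(y,e))-\gamma u(y), \tag{6}$$
$$b_k\cdot\nabla u_k(y)=G_k(y,e)\quad\forall k\in\mathcal N. \tag{7}$$
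Substitution shows that $V=V^\star+u$ then satisfies both equations in (2) at the state $\mathcal X(y,e)$, with action $\mathcal A(y,e)$.

**Step 2: a $C^2$ solution near the steady state.** We use the norms $|u|_m=\max_{j\le m}\rho^j\|D^ju\|$. Let $|u|_1\le\rho^3$ and $y\in B_{3\rho}$. The right side of (6) is a contraction of $\{|e|\le\rho\}$. So (6) has a unique solution $e_u(y)$ there, and $e_u$ is as smooth as $u$. By subtracting and by differentiating (6), we obtain on $B_{3\rho}$
$$\|e_u-e_{\bar u}\|\le C\|u-\bar u\|,\qquad |e_u|_m\le C|u|_m\quad\text{if }1\le m\le 3\text{ and }|u|_m\le\rho^3 .$$

Take a smooth cutoff $\chi$ equal to one on $B_\rho$, supported in $B_{2\rho}$, with $|\chi|_3\le C$. For $v$ supported in $B_{2\rho}$, define
$$(\mathcal Iv)_k(y)=\int_0^\infty v_k(y-tb_k)\,dt .$$
Then $b_k\cdot\nabla(\mathcal Iv)_k=v_k$. Since $b_k\ne0$, we also have $|\mathcal Iv|_m\le C\rho|v|_m$ for every $m$.

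Let $\mathcal Mu=\mathcal I[\chi\,G(\cdot,e_u)]$. Because $G(y,0)=0$, for small $\rho$ we get
$$|\mathcal Mu|_3\le\tfrac13|u|_3,\qquad\|\mathcal Mu-\mathcal M\bar u\|\le\tfrac13\|u-\bar u\|. \tag{8}$$
The first bound holds when $|u|_3\le\rho^3$, and the second when $|u|_1,|\bar u|_1\le\rho^3$.

Let $\psi\in\Psi$ satisfy $|\psi|_3\le\rho^3/2$. The iterates of $u\mapsto\psi+\mathcal Mu$ starting from zero stay in $\{|u|_3\le\rho^3\}$ and converge uniformly. By interpolation they converge in $C^2$. The limit $u=u^\psi$ satisfies $|u|_2\le\rho^3$ and
$$u=\psi+\mathcal Mu,\qquad\|(u^\psi-u^{\psi'})-(\psi-\psi')\|\le\tfrac12\|\psi-\psi'\|. \tag{9}$$
Also $u^0=0$. Since $\psi$ is constant near $B_\rho$, equations (6) and (7) hold for all $y\in B_\rho$ with $e=e_u(y)$.

**Step 3: the solution is smooth.** Put $\xi(y)=\mathcal X(y,e_u(y))$. This map is $C^2$, and $D\xi=A^{-1}+O(\rho)$ on $B_{3\rho}$. Write $C^m_b$ for the functions with bounded continuous derivatives up to order $m$. Suppose $u\in C_b^m$ with $m\ge2$. We show that $u\in C_b^{m+1}$, under smallness conditions on $\rho$ that do not depend on $m$.

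Differentiating (6) $m$ times gives
$$\big(I-Du(\xi)\,\partial_e\mathcal X\big)D^me_u=D^mu(\xi)[D\xi,\dots,D\xi]-\gamma D^mu+(\text{terms in }C^1).$$
The last terms involve only derivatives of $u$ and $e_u$ of order below $m$. Let $U$ collect the partial derivatives of $u$ of order $m$, normed by the maximum over these partial derivatives. By (9),
$$U=K_0U+K_1U+v,\qquad K_0U=\mathcal I[cU],\qquad K_1U=\mathcal I[\tilde c\;U\circ\xi], \tag{10}$$
where $v\in C_b^1$ and $c,\tilde c$ are $C^1$ matrix fields supported in $B_{2\rho}$. The field
$$c=-\gamma\chi\,\partial_eG\,\big(I-Du(\xi)\,\partial_e\mathcal X\big)^{-1}$$
acts only on the agent index, does not depend on $m$, and satisfies $|c|_1\le C$. So for small $\rho$, the operator $K_0$ has norm at most $1/2$ for both $|\cdot|_0$ and $|\cdot|_1$. The operator $K_1$ is bounded for both norms.

*Claim. Every product of factors $K_0$ and $K_1$ with at least $L$ factors $K_1$ maps $C_b^0$ boundedly into $C_b^1$.*

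It suffices to treat products with exactly $L$ such factors. Each component of a product of length $n$ is a finite sum of integrals
$$\int_{[0,\infty)^n}\prod_{j=1}^nc_j(z_j)\;U_*(Y(y,t))\,dt . \tag{11}$$
Here $U_*$ is a component of $U$, the $c_j$ are scalar $C^1$ functions supported in $B_{2\rho}$, and
$$y_0=y,\qquad z_j=y_{j-1}-t_jb_{k_j},\qquad Y=y_n,$$
with $y_j=z_j$ for a factor $K_0$ and $y_j=\xi(z_j)$ for a factor $K_1$.

Let $j(p)$ be the position of the $p$-th factor $K_1$ counted from the end. The factors $K_0$ contribute only translations to $Y$. Hence, near the support of the integrand,
$$\partial_{t_{j(p)}}Y=-A^{-p}b_{k_{j(p)}}+O(\rho),\qquad p=1,\dots,L,$$
uniformly in $n$ and $m$. By Assumption 3, the $d\times L$ matrix $\Theta$ with these columns has uniformly full row rank when $\rho$ is small.

For a coordinate $y(l)$ of $y$, put $\nu=\Theta^\top(\Theta\Theta^\top)^{-1}\partial_{y(l)}Y$. This field is bounded in $C^1$. If $U\in C_b^1$, then
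$$\partial_{y(l)}[U_*(Y)]=\sum_{p=1}^L\nu_p\,\partial_{t_{j(p)}}[U_*(Y)].$$
Differentiate (11), insert this identity and integrate by parts in each $t_{j(p)}$. No derivative of $U$ remains, either in the integrals or in the boundary terms at $t_{j(p)}=0$. For fixed $y$, each $t_j$ ranges over an interval of length $O(\rho)$ on the support. So the gradient of (11) is bounded by a constant times $\|U\|$. Approximating $U\in C_b^0$ locally uniformly by mollification proves the claim.

Now iterate (10) $n$ times. By the claim, $U-S_nU\in C_b^1$, where $S_n$ is the sum of the products of length $n$ with fewer than $L$ factors $K_1$. On both $C_b^0$ and $C_b^1$, the norm of $S_n$ is at most
$$\sum_{p<L}\binom np\|K_1\|^p\,2^{-(n-p)},$$
which is below $1/2$ for large $n$. The same Neumann series inverts $I-S_n$ on both spaces. Hence $U\in C_b^1$.

This argument bounds $\|u\|_{C^{m+1}}$ in terms of $m$, $\rho$ and bounds for $\|u\|_{C^m}$ and $\|\psi\|_{C^{m+1}}$. By induction, $u^\psi$ is smooth. Interpolating these bounds with (9) shows that $\psi\mapsto u^\psi$ is continuous in $C^\infty$. From now on $\rho$ is fixed.

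**Step 4: the stage games.** By Assumption 1 and compactness, we can choose $\eta>0$ so that the boxes $\{a:|a-\pi^\star(x)|_\infty\le\eta\}$ are strictly feasible and $f$ maps them into $\operatorname{int}\mathbb X$. We choose $\eta$ small enough that two further facts hold for every smooth $V$ close to $V^\star$ in $C^2$:

- $Q_k^V$ is strictly concave in $a_k$ on each box.
- The system $\partial_{a_k}Q_k^V(x,a)=0$, $k\in\mathcal N$, has exactly one solution $\sigma^V(x)$ in each box.

By the implicit function theorem, $\sigma^V$ is smooth and depends continuously on $V$ in $C^\infty$.

We also have the following property, uniformly in $x$:

$(\ast)$ If $V$ is close to $V^\star$ and $a_{-k}$ is close to $\pi^\star_{-k}(x)$, then every feasible maximizer of $Q_k^V(x,\cdot,a_{-k})$ lies within $\eta$ of $\pi_k^\star(x)$.

Indeed, a convergent sequence of counterexamples in the compact set $\mathcal C$ would produce a second maximizer in Assumption 1. By $(\ast)$ and concavity, $\sigma_k^V(x)$ is a best response to $\sigma_{-k}^V(x)$ among all feasible actions.

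Define $TV(x)=Q^V(x,\sigma^V(x))$. If $TV=V$ on $\mathbb X$, summing the Bellman inequalities shows that $\sigma^V$ is a CL-NE with value $V$. Moreover, $T$ is *local*. If $V$ and $\bar V$ agree near $f(x,\sigma^V(x))$, uniqueness in the box gives $\sigma^{\bar V}(x)=\sigma^V(x)$, and hence $T\bar V(x)=TV(x)$.

**Step 5: extension to all states.** Let $V_{(0)}=V^\star+u^\psi$. We first show that $TV_{(0)}=V_{(0)}$ on $\mathbb D$.

By (5), $h^\star(\xi(y))-y\to0$ uniformly on $B_\rho$ as $\psi\to0$. For $x\in\mathbb D$ we have $|h^\star(x)|\le(\lambda'/\lambda)\rho$. So, for small $\psi$, the map $y\mapsto h^\star(x)+y-h^\star(\xi(y))$ sends $B_\rho$ into itself. Brouwer's theorem gives a fixed point $y$, and local injectivity of $h^\star$ gives $\xi(y)=x$. By (5), the action $\mathcal A(y,e_u(y))$ lies in the box at $x$. Step 1 now gives $TV_{(0)}(x)=V_{(0)}(x)$.

By Assumption 2 and compactness, $(h^\star)^{n_0}(\mathbb X)\subset B_{\rho/2}$ for some $n_0$. For $0\le n\le n_0$, put
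$$V_{(n+1)}=TV_{(n)},\qquad h_n(x)=f(x,\sigma^{V_{(n)}}(x)).$$
For $\psi$ near zero, these finitely many functions are defined and depend continuously on $\psi$ in $C^\infty$. They also satisfy $h_n(\mathbb D)\subset\mathbb D$ and $h_1\circ\dots\circ h_{n_0}(\mathbb X)\subset\mathbb D$.

Let $\Omega_0=\mathbb D$ and $\Omega_n=h_n^{-1}(\Omega_{n-1})$. Locality and induction give $V_{(n+1)}=V_{(n)}$ on $\Omega_n$. Since $\Omega_{n_0}=\mathbb X$, the function $V^\psi:=V_{(n_0)}$ is a fixed point of $T$. Hence $\pi^\psi:=\sigma^{V^\psi}$ is a smooth CL-NE. Every $\Omega_n$ contains $\mathbb D$, so $V^\psi=V^\star+u^\psi$ on $\mathbb D$. Finally, $\|\psi-\psi'\|=\sup_{\mathbb D}|\psi-\psi'|$, so (9) gives (3).

**Step 6: nearby games.** Define $\Gamma$ and $G$ with $\tilde r+\gamma V^\star\circ f$ in place of $Q^\star$, and define $T$ with $\tilde r$ in place of $r$. The maps $\mathcal X$, $\mathcal A$, $G$ and $T$ depend continuously on $\tilde r$ in $C^\infty$. The identities (5) hold up to errors that tend to zero in $C^\infty$ as $\tilde r\to r$.

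With $\rho$ fixed, the first bound in (8) acquires an additive $o(1)$ term, so the iterates still stay in $\{|u|_3\le\rho^3\}$. The second bound is unchanged, and the fixed point is continuous in $\tilde r$ for the supremum norm. Steps 3–5 use only approximate versions of (5), so they apply as written. ∎

## Appendix B. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** *i)* Take $\psi$ equal to a constant $c\in\mathbb R^N$. By (3), the map $c\mapsto V^c(x^\star)-V^\star(x^\star)-c$ is $\frac12$-Lipschitz and vanishes at zero. The contraction principle shows that the values $V^c(x^\star)$ cover a neighborhood of $V^\star(x^\star)$.

*ii)* Such a family has Hausdorff dimension at most $W$ in the uniform norm. By Theorem 1, the equilibria in any neighborhood of $\pi^\star$ contain a homeomorphic copy of a closed ball of dimension $W+1$. Hausdorff dimension is at least topological dimension, by Szpilrajn's theorem, so the family cannot contain this copy.

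*iii)* Let $\pi=\pi^c$ have value $V$, and let $\|\bar\pi-\pi\|\le\delta$ with $\delta$ small. Then $\bar\pi$ is feasible. By $(\ast)$, every feasible $a_k$ satisfies $Q_k^V(x,a_k,\bar\pi_{-k}(x))\le V_k(x)+C\delta$. Also $|Q^V(x,\bar\pi(x))-V(x)|\le C\delta$. Summing along trajectories gives $\|V^{\bar\pi}-V\|\le C\delta/(1-\gamma)$, and shows that no deviation gains more than $2C\delta/(1-\gamma)$. ∎

**Proof of Proposition 1.** For $\pi$ near $\pi^\star$ in $C^2$, a fixed iterate of $h^\pi$ maps $\mathbb X$ into an invariant ball on which $h^\pi$ is a uniform contraction. The first two derivatives of all iterates of $h^\pi$ are therefore uniformly bounded. It follows that $\Phi^\pi\to\Phi^{\pi^\star}$ in $C^2$ as $\pi\to\pi^\star$. In particular, $J+\gamma\Phi^\pi\circ f$ is strictly concave in $a$ on feasible boxes of a fixed size around $\pi^\star(x)$.

Let such a $\pi$ be a smooth CL-NE, and let $x$ differ from its steady state. The trajectory from $h^\pi(x)$ converges to the steady state and never visits $x$. By contraction, trajectories starting near $h^\pi(x)$ avoid some neighborhood of $x$. A small smooth change of $\pi_k$ supported in that neighborhood therefore acts, from $x$, as a one-step deviation.

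The potential property now gives $\nabla_a(J+\gamma\Phi^\pi\circ f)(x,\pi(x))=0$. By continuity, this also holds at the steady state. Hence $\Phi^\pi$ solves the Bellman equation of the OCP with reward $J$ and actions restricted to the boxes, and $\pi(x)$ is the unique maximizer. That equation has only one bounded solution. Since the same argument applies to $\pi^\star$, we get $\pi=\pi^\star$. ∎

## Appendix C. Reduction of the Fish War

Write $z=\log x$ and $Pv(z)=\mathbb E\,v(z+\zeta)$. For $q\in\mathbb R^N$ near zero, define the analytic functions
$$\ell(q)=\log\Big(1+\sum_j\frac1{\kappa(1+q_j)}\Big),\qquad\mathsf w_k(q)=\frac{e^{-\ell(q)}}{\kappa(1+q_k)},$$
$$H_k(q)=-\frac{\log(1+q_k)}{1+\kappa}-\ell(q)+\ell(0).$$
Then $1-\sum_k\mathsf w_k=e^{-\ell}$ and $\mathsf w(0)=w^\star$. The map $\mathsf w$ is a local diffeomorphism, with inverse given by $1+q_k=(1-\sum_jw_j)/(\kappa w_k)$. Also $H(0)=0$ and
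$$\mathsf B:=DH(0)=\frac{\mathbf 1\mathbf 1^\top}{\kappa+N}-\frac I{1+\kappa}.$$
This symmetric matrix has eigenvalues $-\frac1{1+\kappa}$ and $\frac{\kappa(N-1)}{(\kappa+N)(1+\kappa)}$. It is therefore invertible for $N\ge2$.

The value of $w^\star$ is $(1+\kappa)z+c_0$ for a constant $c_0$. We write general values as
$$V_k=(1+\kappa)\big(z+u_k(z)\big)+c_0 \tag{12}$$
and consider the system
$$q=Pu',\qquad h(z)=\alpha\big(z-\ell(q(h(z)))\big),\qquad u=\gamma(Pu)\circ h+H(q\circ h). \tag{13}$$
When $\|q\|_{C^1}$ is small, the middle equation defines $h$ as the inverse of the diffeomorphism $y\mapsto y/\alpha+\ell(q(y))$.

**Lemma 1.** *i) Let $M\ge2$, and let $w\in C_b^\infty$ be a CL-NE with $\|w-w^\star\|_{C^M}\le\varepsilon$, where $\varepsilon$ is small. Then its value has the form (12), where $u\in C_b^\infty$ solves (13), $w=\mathsf w(q\circ h)$, and $\|u\|_{C^M}\le C_M\varepsilon$. Neither $C_M$ nor the required smallness of $\varepsilon$ depends on the noise.*

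*ii) Conversely, let $u$ solve (13), with $u'\in C_b^\infty$ and $\|q\|_{C^1}$ small. Then $w=\mathsf w(q\circ h)$ is a CL-NE with value (12).*

*Proof.* *i)* Put $\bar q=\mathsf w^{-1}(w)$ and $h(z)=\alpha(z-\ell(\bar q(z)))$. Under $w$, the log-stock follows $z_{i+1}=h(z_i)+\zeta_i$, and $\mathbb E|z_i|$ stays bounded. Since $\alpha\gamma(1+\kappa)=\kappa$, the policy evaluation equation for (12) reads
$$u=H(\bar q)+\gamma\mathcal Pu,\qquad\mathcal Pv=(Pv)\circ h .$$
For small $\varepsilon$ we have $\|h'\|\le1$, and so $\|(\mathcal Pv)^{(m)}\|\le\|v^{(m)}\|+C\|v\|_{C^{m-1}}$. The constant depends on $m$ and on a bound for $\|w\|_{C^m}$, but not on the noise. By induction on $m$, the norm of $\mathcal P^i$ on $C_b^m$ is $O((1+i)^m)$. Thus $u=\sum_i\gamma^i\mathcal P^iH(\bar q)$ has the stated bounds, and (12) is the value of $w$.

Let $Z=x-\sum_ja_j$ be the uncaught stock. Up to a constant, the one-step objective of agent $k$ is
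$$\log a_k+\kappa\log Z+\gamma(1+\kappa)\,Pu_k(\alpha\log Z).$$
Its derivative in $a_k$ is
$$\frac1{a_k}-\frac{\kappa\,(1+q_k(\alpha\log Z))}Z . \tag{14}$$
Since $\alpha\log Z=h(z)$ under $w$, these derivatives vanish exactly when $\bar q=q\circ h$. This gives (13).

*ii)* By the same computation, (12) satisfies the evaluation equation and (14) vanishes at the prescribed action. Since $\alpha q_k'<1+q_k$, expression (14) is strictly decreasing in $a_k$. So the Bellman inequality holds for every feasible action.

Under any deviation, $z_{i+1}\le\alpha z_i+\zeta_i$, so $\mathbb Ez_i^+$ stays bounded. Also $\log a_{k,i}\le z_i$. Hence any deviation with return above $-\infty$ has $\sum_i\gamma^i\mathbb E|z_i|<\infty$. As $V_k$ grows at most linearly in $z$, we get $\gamma^i\mathbb E|V_k(z_i)|\to0$. Summing the Bellman inequalities bounds the return by $V_k$, with equality under $w$. ∎

**Proof of Corollary 4.** Take $N=1$. Replace $\kappa$ by $\beta\kappa$ in $\ell$, in $\mathsf w$ and in (14). Keep (12) and the formula for $H$, using the new $\ell$. The evaluation equation keeps its form, and equilibrium is by definition one-step optimality, so Lemma 1 holds. Now $\mathsf B=\frac1{1+\beta\kappa}-\frac1{1+\kappa}\ne0$. Appendices D and E use only Lemma 1, the analyticity of $\ell$, $H$, $\mathsf w$ and $\mathsf w^{-1}$, and the facts that $H(0)=0$ and $\mathsf B$ is symmetric and invertible. They therefore apply unchanged. ∎

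## Appendix D. Proof of Theorem 2

Put $\tau=1-s\in(0,1]$, and let $\mathcal H^m$ be the Sobolev space of order $m$ over $L^2(\mathbb R)$. Let $\mathcal Y^m$ be the Hilbert space of functions $u$, modulo constants, with $u'\in\mathcal H^{m-s}$ and finite norm
$$\|u\|_{\mathcal Y^m}=\|Pu'\|_{\mathcal H^m}.$$
The operator $P$ is the Fourier multiplier $\varphi$, so the hypothesis gives
$$\|u'\|_{\mathcal H^{m-s}}\le C\|u\|_{\mathcal Y^m}. \tag{15}$$

Put $\ell_0=\ell(0)$, $p(z)=q(\alpha(z-\ell_0))$ and $\delta=\ell(p)-\ell_0$. Then $h(z+\delta(z))=\alpha(z-\ell_0)$, and (13) is equivalent to
$$u(z+\delta(z))=\gamma Pu(\alpha(z-\ell_0))+H(p(z)). \tag{16}$$
We write this as $u=\mathsf Tu+\mathsf N(u)$, where
$$\mathsf Tu(z)=(\gamma Pu+\mathsf BPu')(\alpha(z-\ell_0)),\qquad\mathsf N(u)=H(p)-\mathsf Bp-\big[u\circ(\mathrm{id}+\delta)-u\big].$$
Adding a constant to $u$ does not change $\mathsf N(u)$, and $\mathsf T$ multiplies constants by $\gamma\neq1$. It therefore suffices to solve the equation modulo constants.

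**Step 1: the linear equation.** The operator $\mathsf T$ applies the multiplier $\varphi(\omega)(\gamma I+\mathrm i\omega\mathsf B)$ and then an affine change of variable that multiplies frequencies by $\alpha$. Since $\mathsf B$ is symmetric and invertible, $|(\gamma I+\mathrm i\omega\mathsf B)^{-1}|\le C(1+|\omega|)^{-1}$. The inverse of the whole multiplier is thus bounded by $C(1+|\omega|)^{-\tau}$.

Split $\psi\in\mathcal H^m$, $m\ge0$, as $\psi_{\rm lo}+\psi_{\rm hi}$, with frequencies $|\omega|\le1$ and $|\omega|>1$. The function $\mathsf T^n\psi_{\rm lo}$ has frequencies $|\omega|\le\alpha^n$, so
$$\|(\mathsf T^{n+1}\psi_{\rm lo})'\|_{L^2}\le\sqrt\alpha\,(\gamma+|\mathsf B|\alpha^n)\,\|(\mathsf T^n\psi_{\rm lo})'\|_{L^2}.$$
The function $\mathsf T^{-n}\psi_{\rm hi}$ has frequencies $|\omega|\ge\alpha^{-n}$, so
$$\|\mathsf T^{-n-1}\psi_{\rm hi}\|_{\mathcal H^m}\le C_m\alpha^{n\tau}\|\mathsf T^{-n}\psi_{\rm hi}\|_{\mathcal H^m},\qquad\|\mathsf T^{-n-1}\psi_{\rm hi}\|_{\mathcal Y^m}\le C_m\|\mathsf T^{-n}\psi_{\rm hi}\|_{\mathcal H^m}.$$
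It follows that
$$\mathcal R\psi=\sum_{n\ge0}\mathsf T^n\psi_{\rm lo}-\sum_{n\ge1}\mathsf T^{-n}\psi_{\rm hi}$$
defines a bounded operator $\mathcal H^m\to\mathcal Y^m$ for every $m\geq0$. By telescoping, $(I-\mathsf T)\mathcal R\psi=\psi$ modulo constants.

Let $\mathcal F$ be the infinite-dimensional Hilbert space of $\mathbb R^N$-valued $L^2$ functions with frequencies in $\alpha<|\omega|<1$. The same estimates show that $\mathcal Z\psi=\sum_{n\in\mathbb Z}\mathsf T^n\psi$ defines a bounded operator $\mathcal F\to\mathcal Y^m$ for every $m$, with $(I-\mathsf T)\mathcal Z=0$. The terms of this sum occupy disjoint frequency bands, so $\mathcal Z$ is injective.

**Step 2: the nonlinear term.** Suppose $\|\delta\|_{C^1}\le1/2$. The operator $v\mapsto v\circ(\mathrm{id}+\delta)-v$ is bounded on $L^2$. Its output also has $L^2$ norm at most $C\|\delta\|_\infty\|v'\|_{L^2}$. Use the second bound on low frequencies, and interpolate between the two on high frequencies. This gives
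$$\|v\circ(\mathrm{id}+\delta)-v\|_{L^2}\le C\|\delta\|_\infty^\tau\,\|v'\|_{\mathcal H^{-s}}. \tag{17}$$

Let $\|u\|_{\mathcal Y^2},\|\bar u\|_{\mathcal Y^2}\le\epsilon$, with $\epsilon$ small. Then $p$ and $\delta$ are $O(\epsilon)$ in $\mathcal H^2\subset C_b^1$. By (15), $u'$ is $O(\epsilon)$ in $\mathcal H^{1+\tau}\subset L^\infty$. We claim that
$$\|\mathsf N(u)\|_{\mathcal H^2}\le C\epsilon^{1+\tau},\qquad\|\mathsf N(u)-\mathsf N(\bar u)\|_{L^2}\le C\epsilon^\tau\|u-\bar u\|_{\mathcal Y^0}. \tag{18}$$

The term $H(p)-\mathsf Bp$ vanishes to second order in $p$, so it obeys both bounds. For $\Delta=u\circ(\mathrm{id}+\delta)-u$, inequality (17) gives $\|\Delta\|_{L^2}\le C\epsilon^{1+\tau}$. Moreover,
$$\Delta''=\big[u''\circ(\mathrm{id}+\delta)-u''\big]+(2\delta'+\delta'^2)\,u''\circ(\mathrm{id}+\delta)+\delta''\,u'\circ(\mathrm{id}+\delta).$$
In $L^2$, the bracket is $O(\epsilon^{1+\tau})$ by (17), and the other two terms are $O(\epsilon^2)$. This proves the first bound. For the second, write
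$$\Delta-\bar\Delta=\big[u\circ(\mathrm{id}+\delta)-u\circ(\mathrm{id}+\bar\delta)\big]+\big[(u-\bar u)\circ(\mathrm{id}+\bar\delta)-(u-\bar u)\big].$$
The first bracket has $L^2$ norm at most $\|u'\|_\infty\|\delta-\bar\delta\|_{L^2}$. The second is bounded by (17) and (15). This proves (18).

By Fatou's lemma, the closed $\epsilon$-ball of $\mathcal Y^2$ is complete for the $\mathcal Y^0$ metric. By (18), for small $\epsilon$ and for $\psi$ in a small ball of $\mathcal F$, the map
$$u\mapsto\mathcal Z\psi+\mathcal R\,\mathsf N(u)$$
is a contraction of this $\epsilon$-ball. After adjusting its additive constant, the fixed point $u^\psi$ solves (16). It is Lipschitz in $\psi$ for the $\mathcal Y^0$ norm, and $u^0=0$. It determines $\psi$, because $\mathcal Z\psi=u^\psi-\mathcal R\,\mathsf N(u^\psi)$.

**Step 3: smoothness.** Put $v=u'\circ(\mathrm{id}+\delta)$. Differentiating (16) gives
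$$p'=\big(DH(p)-v\,D\ell(p)\big)^{-1}(v-\alpha\gamma p).$$
The right side is a smooth function of $(p,v)$ near zero, since $\mathsf B$ is invertible. Suppose $p\in\mathcal H^m$ for an integer $m\ge2$. Then $u'\in\mathcal H^{m-1}$ by (15). Differentiating $m-1$ more times gives
$$p^{(m)}=c\cdot u^{(m)}\circ(\mathrm{id}+\delta)+\tilde c,$$
where $c$ is a constant plus an $\mathcal H^1$ function and $\tilde c\in\mathcal H^1$. Indeed, $c$ and $\tilde c$ involve only $p,\dots,p^{(m-1)}$ and the compositions of $u',\dots,u^{(m-1)}$ with $\mathrm{id}+\delta$. All of these lie in the algebra $\mathcal H^1$.

Multiplication by $c$ and composition with $\mathrm{id}+\delta$ are bounded on $L^2$ and on $\mathcal H^1$, hence on the spaces in between. If $p\in\mathcal H^{m+t}$ with $0\le t<1$, then $u^{(m)}\in\mathcal H^{t+\tau}$ by (15). Therefore $p\in\mathcal H^{m+\min(1,t+\tau)}$. After finitely many repetitions, $p\in\mathcal H^{m+1}$.

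By induction, $u^\psi$ is bounded in every $\mathcal Y^m$, uniformly in $\psi$. Interpolation with the $\mathcal Y^0$ estimate shows that $\psi\mapsto u^\psi$ is continuous into every $\mathcal Y^m$. Lemma 1 *ii)* now gives equilibria $\mathsf w(q\circ h)$ that depend continuously on $\psi$ in $C_b^\infty$. They are distinct, because their values are distinct. ∎

## Appendix E. Proof of Theorem 3

Let $u$, $q$ and $h$ be given by Lemma 1 *i)*. We use Cauchy's method of majorants. We first show that $u$ is analytic, then that its radius of analyticity is large, and finally that $u$ is constant.

In case *i)*, put $S=\mathbb R$. In case *ii)*, put $S=\{z^\circ\}$, where $z^\circ$ is the fixed point of the contraction $h$. In the latter case, $h$ and $q\circ h=\mathsf w^{-1}(w)$ are analytic near $z^\circ$, so $u'=q$ is too. By (13) and the analytic implicit function theorem, analyticity of $u$ at $h(z)$ implies analyticity at $z$. Hence, in case *ii)*, $u$ is analytic on all of $\mathbb R$.

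For $1\le n\le\infty$, define
$$[v]_n(\varrho)=\sum_{j=1}^n\frac{\varrho^j}{j!}\sum_k\sup_S|v_k^{(j)}| .$$
The ratio $[v]_n(\varrho)/\varrho$ is nondecreasing in $\varrho$. In both cases $[Pv]_n\le[v]_n$ and $h(S)\subset S$. Faà di Bruno's formula gives $[v\circ h]_n(\varrho)\le[v]_n([h]_n(\varrho))$. Together with Cauchy's estimates, it also gives constants $\eta_0>0$ and $C_0$ such that
$$[\ell(v)]_n+[H(v)]_n\le C_0[v]_n\qquad\text{whenever }\|v\|_\infty\le\eta_0\text{ and }[v]_n\le\eta_0 .$$

Set
$$\theta=\frac{1+\alpha}2,\qquad C_1=\frac{C_0}{1-\gamma},\qquad C_2=\sup_{j\ge1}(j+1)\theta^j,\qquad R=2C_1C_2 .$$
Choose $\eta>0$ with $\alpha+C_0\eta<\theta$, $\eta R\le\eta_0$ and $C_1\eta R\le1$. None of these constants depends on the noise. We take $\varepsilon$ small enough that $\|q\|_\infty\le\eta_0$, $\|h'\|_\infty<\theta$ and $\sum_k\|u_k''\|_\infty\le\eta/3$.

Call $\varrho\in(0,R]$ *$n$-good* if $[q]_n(\theta\varrho)\le\eta\varrho$. Every radius below an $n$-good radius is $n$-good.

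**Step 1: a bound at good radii.** We show that if $\varrho$ is $n$-good, then
$$[u]_n(\varrho)\le C_1[q]_n(\theta\varrho)\le C_1\eta\varrho. \tag{19}$$
Let $n$ be finite. We have $[h]_n(\varrho')\le\theta\varrho'$ for small $\varrho'$. Whenever this inequality holds at some $\varrho'\le\varrho$, we get $[q\circ h]_n(\varrho')\le\eta\varrho'$. Then (13) gives the strict bound
$$[h]_n(\varrho')\le(\alpha+C_0\eta)\varrho'<\theta\varrho' .$$
By continuity, $[h]_n(\varrho)\le\theta\varrho$. The last equation in (13) now gives $[u]_n(\varrho)\le\gamma[u]_n(\varrho)+C_0[q]_n(\theta\varrho)$, which is (19). The case $n=\infty$ follows by monotone convergence.

**Step 2: some radius is $\infty$-good.** In case *ii)*, this follows from analyticity of $q$ and $\sum_k|q_k'(z^\circ)|\le\eta/3$.

In case *i)*, let $\Lambda$ be the total variation of the density. Integration by parts gives
$$\|q_k^{(j)}\|_\infty\le\min\big(\|u_k^{(j+1)}\|_\infty,\ \Lambda\|u_k^{(j)}\|_\infty\big).$$
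Choose $j_0$ with $\theta^{j_0}\Lambda C_1\le1/3$. Then choose $\varrho_0\le R$ such that $[u']_{j_0}(\varrho)\le\eta\varrho/2$ for $\varrho\le\varrho_0$. Fix a finite $n$. Sufficiently small radii are $n$-good. If $\varrho\le\varrho_0$ is $n$-good, then (19) gives
$$[q]_n(\theta\varrho)\le[u']_{j_0}(\varrho)+\theta^{j_0}\Lambda\,[u]_n(\varrho)\le\tfrac56\eta\varrho .$$
By continuity, $\varrho_0$ is $n$-good. As $n$ was arbitrary, $\varrho_0$ is $\infty$-good.

This radius may depend on the noise and on $w$. The next step removes that dependence.

**Step 3: good radii can be enlarged.** Fix $\theta<\theta_1<\theta_2<\theta_3<1$. The two-constants theorem, applied to half-discs, gives $\mu\in(0,1)$ with the following property. If a holomorphic function is bounded by $K$ on a disc of radius $\theta_3\varrho$ with real center, and by $\epsilon'\le K$ on its real diameter, then it is bounded by $(\epsilon')^\mu K^{1-\mu}$ on the concentric disc of radius $\theta_2\varrho$. The number $\mu$ depends only on $\theta_2/\theta_3$. Set $M=\lceil2/\mu\rceil$. Below, constants $C$ depend only on $(\alpha,\gamma,N)$.

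Let $\varrho$ be $\infty$-good, and let $z\in S$. By (19), $[u]_\infty(\varrho)\le1$. So the Taylor series of $u-u(z)$ at $z$ defines a holomorphic function bounded by one on the disc of radius $\varrho$. It agrees with $u-u(z)$ on the real diameter. This follows from the uniform derivative bounds in case *i)*, and from analyticity on $\mathbb R$ in case *ii)*.

Cauchy's estimate gives $|u^{(M)}|\le C\varrho^{-M}$ on the disc of radius $\theta_3\varrho$. Lemma 1 gives $|u^{(M)}|\le C\varepsilon$ on the real line. Hence $|u^{(M)}|\le C\varepsilon^\mu\varrho^{-M(1-\mu)}$ on the disc of radius $\theta_2\varrho$. On that disc, Taylor's formula at $z$ gives
$$|u''|\le C\varepsilon+C\varrho^{M-2}\,\varepsilon^\mu\varrho^{-M(1-\mu)}\le C\varepsilon^\mu,$$
because $M\mu\ge2$ and $\varrho\le R$. Cauchy's estimates for $u''$ then yield
$$[q]_\infty(\theta_1\varrho)\le[u']_\infty(\theta_1\varrho)\le C\varepsilon^\mu\varrho .$$
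Choose $\varepsilon$ so that $C\varepsilon^\mu\le\eta$. Then $\min(R,\theta_1\varrho/\theta)$ is $\infty$-good.

**Step 4: conclusion.** Since $\theta_1/\theta>1$, Steps 2 and 3 show that $R$ is $\infty$-good. By (19), $[u]_\infty(R)$ is finite and
$$[u]_\infty(R)\le C_1[u']_\infty(\theta R)\le\frac{C_1C_2}R\,[u]_\infty(R)=\tfrac12[u]_\infty(R).$$
So all derivatives of $u$ vanish on $S$, and $u$ is constant in both cases. Therefore $q=0$ and $w=\mathsf w(0)=w^\star$. ∎
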